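\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Rec}{Rec}
\DeclareMathOperator{\act}{act}
\DeclareMathOperator{\tr}{tr}

\title{Near-optimal control of sandpile avalanches\\ on graphs of bounded degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the sandpile control problem of de Jongh, J\'arai, Boucherie and van Lieshout, one grain may be removed before each addition at a price $\beta$, and the aim is to minimize the long-run average of avalanche size plus intervention cost. Their optimality theorem requires an intervention set that never topples in stationarity. We prove approximate optimality without this assumption. An obstacle problem gives a lower bound $\gamma(\beta)$ on the average cost, which is attained in the cases covered by their theorem. On every graph with $n\ge2$ non-sink vertices, each of degree at most $D$, and for all $\beta\ge0$ and $\varepsilon>0$, we construct a local intervention policy of average cost at most $(1+\varepsilon)\gamma(\beta)+C(D,\varepsilon)\log^2n$. On a box of side $L$ in $\ZZ^d$, $d\ge2$, every local intervention policy acting on the contact set of the obstacle problem is optimal up to an additive error polylogarithmic in $L$. Here $\beta$ ranges from a power of $\log L$ to the never-intervene threshold if $d\ge4$, and to any fixed fraction of that threshold if $d=2,3$.
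\end{abstract}

\setcounter{tocdepth}{3}
\tableofcontents

\section{Introduction}

In the Abelian sandpile model \cite{BTW,Dhar}, grains are dropped at random on the vertices of a graph. An overloaded vertex topples and passes grains to its neighbors, and grains disappear when they reach a sink. A single addition can set off a very large avalanche, which has made the model a standard example of self-organized criticality.

De Jongh, J\'arai, Boucherie and van Lieshout \cite{JJBL} asked how these avalanches are best controlled by removing grains. In their Markov decision process (MDP), the controller may remove one grain before each addition. A removal costs $\beta$, a toppling costs $1$, and the \emph{gain} $g^\pi$ of a policy $\pi$ is its long-run average cost. We write $g^*$ for the minimal gain. A \emph{local intervention policy} removes a grain from a fixed set $W$ whenever $W$ is occupied.

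The main theorem of \cite{JJBL} states that such a policy is optimal for $\beta$ in an explicit interval $[\underline\beta_W,\overline\beta_W]$, provided that $W$ is \emph{topple-free}, meaning that no vertex of $W$ topples in stationarity. This solves the problem on paths, complete graphs and stars. The hypothesis is restrictive, however, because one avalanche can deliver many grains to $W$ while the controller removes only one per step. It is reported in \cite{JJBL} to fail in numerical experiments on the square lattice, and the question is raised there whether similar policies are optimal on other graphs, such as higher-dimensional lattices.

We remove the hypothesis at the price of an explicit error. Let $V$ be the set of non-sink vertices, $n=|V|$, and $\Delta$ the positive definite reduced Laplacian. Let $q$ be the largest function on $V$ such that
\begin{equation}\label{obstacle}
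\Delta q\le1\ \text{ on }V,\qquad q\le\beta\ \text{ on }V_2:=\{x\in V:\deg(x)\ge2\},
\end{equation}
and put
\[
\gamma=\gamma(\beta)=\frac1n\sum_{x\in V}q(x),\qquad W_\beta=\{x\in V_2:q(x)=\beta\}.
\]
Theorem \ref{lower} shows that $g^*\ge\gamma$ on every graph. It also expresses $g^\pi-\gamma$ through the toppling and removal rates of $\pi$, and the theorem of \cite{JJBL} is a case in which this expression vanishes. Our first main result says that a local intervention policy comes close to the bound on all graphs of bounded degree and for all $\beta$.

\begin{thm}\label{main}
For all $D\ge1$ and $\varepsilon>0$ there is $C(D,\varepsilon)<\infty$ with the following property. If $n\ge2$ and all non-sink vertices have degree at most $D$, then for every $\beta\ge0$ there is a local intervention policy $\pi$ such that, from every initial configuration,
\[
\gamma(\beta)\le g^*\le g^\pi\le(1+\varepsilon)\gamma(\beta)+C(D,\varepsilon)\log^2n.
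\]
\end{thm}

The intervention set is $\emptyset$, $V$, or the solution of a minimum cut problem inside a level set of $q$. On lattices we can use $W_\beta$ itself, and the error is much smaller. Let $\beta_c$ be the threshold above which never intervening is optimal. On the box $\{1,\dots,L\}^d$ it has order $L^2$, and $\gamma(\beta)$ has order $\min\{\beta,L^2\}$.

\begin{thm}\label{lattice}
Let $d\ge2$, $L\ge3$ and $V=\{1,\dots,L\}^d$, with all edges leaving $V$ joined to the sink. There is $C=C(d)$ such that, if $C(\log L)^C\le\beta<\beta_c$, then every local intervention policy $\pi$ with intervention set $W_\beta$ satisfies, from every initial configuration,
\[
0\le g^\pi-g^*\le g^\pi-\gamma(\beta)\le C(\log L)^C\,\min\Big\{\frac{\beta_c}{\beta_c-\beta},\,L\Big\}^{(4-d)_+/2}.
\]
\end{thm}

For example, on the square lattice with $\beta=\beta_c/2$, the optimal gain has order $L^2$ and is attained up to a power of $\log L$, whichever rule selects the grain to be removed from $W_\beta$. Smaller values of $\beta$ than those in the theorem are covered by an always-intervene policy of gain at most $\beta+O(1)$ (Lemma \ref{always}). We also identify the scaling limit of the optimal gain on boxes (Corollary \ref{limit}), and give a multigraph showing that the constant in Theorem \ref{main} must depend on $D$ (Proposition \ref{example}). We do not claim exact optimality for sets that are not topple-free.

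\subsection{Related work}

The closest work is \cite{JJBL}. Our identity for the gain is the stationary form of the decomposition used in the proof of its Theorem 3.10, and is an instance of linear programming duality for MDPs \cite{Put}. The new step is to bound the toppling rate inside $W$ when it is not zero. The effect of a single intervention on the next avalanche is analyzed in \cite{JBL}, and dynamic programming is applied numerically to a directed model in \cite{CA}. We know of no earlier guarantee of near-optimality without topple-freeness. Obstacle and optimal stopping problems are familiar from the divisible sandpile \cite{LP,BPS}, where they describe the odometer.

The main difficulty is that topplings in $W$ feed sand back into $V\setminus W$, so that the law of the configuration there is unknown. We therefore prove density estimates that hold simultaneously for all possible feedbacks. They rest on the relation between mass and external activity \cite{Mer,CLB,BS}, on negative association of the uniform spanning tree \cite{FM,BBL}, and on a character estimate of Jerison, Levine and Pike \cite{JLP}. We also borrow the least action principle \cite{FLP,BS}, the observation that an edge retains a grain once it has been used \cite{BLS}, and the use of sets maximizing volume minus perimeter, as in \cite{Vir}. The geometry of $W_\beta$ is handled by discrete versions of the moving plane method \cite{GNN} and of directional monotonicity arguments for free boundaries \cite{Caf}.

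\subsection{Organization}

Section \ref{sec:model} defines the model and collects known facts. Section \ref{sec:general} treats general graphs and proves Theorem \ref{main}. Section \ref{sec:app} proves Theorem \ref{lattice} and gives the example with large degrees. Section \ref{sec:disc} lists open questions.

\section{Model definition}\label{sec:model}

\subsection{The Abelian sandpile model}

Let $(V\cup\{s\},E)$ be a finite connected graph with sink $s$. Parallel edges are allowed and loops are not. A configuration $\eta:V\to\ZZ_{\ge0}$ is stable if $\eta(x)<\deg(x)$ for all $x$. An unstable vertex topples by sending one grain along each incident edge, and grains arriving at $s$ are lost.

Functions on $V$ are extended by zero to $s$, so that $\Delta f(x)=\sum_{xy\in E}(f(x)-f(y))$. We write $f(S)=\sum_{x\in S}f(x)$, $\ip fg=\sum_xf(x)g(x)$ and $\|\nabla f\|_p^p=\sum_{xy\in E}|f(x)-f(y)|^p$. Thus $\|\nabla f\|_2^2=\ip f{\Delta f}$. For $S\subseteq V$, let $E(S)$ and $\partial S$ be the sets of edges with two endpoints and with exactly one endpoint in $S$. The norm $\|\nabla f\|_{p,S}$ uses only the edges of $E(S)$. For $f\ge0$,
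\begin{equation}\label{coarea}
f=\int_0^\infty\one_{\{f>z\}}\,dz,\qquad \|\nabla f\|_1=\int_0^\infty|\partial\{f>z\}|\,dz.
\end{equation}
Let $\Delta_S$ be the restriction of $\Delta$ to $S\times S$ and $G_S=\Delta_S^{-1}$. The entries of $G_S$ lie in $[0,|S|]$, since they are bounded by effective resistances. Put $G=G_V$ and $\phi=G\one$.

Let $\Rec(S)$ be the set of recurrent configurations of the graph in which $V\setminus S$ is merged with the sink. We use the following standard facts \cite{Dhar,Jar}. Each class of $\ZZ^S/\Delta_S\ZZ^S$ contains exactly one element of $\Rec(S)$. We write $[\sigma]_S$ for the one equivalent to $\sigma$. A stable $\xi$ is recurrent if and only if every nonempty $S'\subseteq S$ contains a vertex $x$ such that $\xi(x)$ is at least the number of edges from $x$ to $S'$. In particular, restrictions of recurrent configurations are recurrent.

Fix a total order on the edges of the merged graph. Call an edge \emph{active} for a spanning tree $\cT$ if its endpoints are joined by a path of earlier edges of $\cT$. The Cori--Le Borgne bijection \cite{CLB}, in the form given in \cite[Theorem 5.1]{BS}, maps spanning trees $\cT$ to configurations $\xi\in\Rec(S)$. It charges each edge that is not active, including each tree edge, to one of its endpoints in $S$, in such a way that $x$ is charged $\deg(x)-\xi(x)$ times. Let $\act(Q)$ count the active edges in $E(Q)$. Summing over $x\in Q\subseteq S$ gives
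\begin{equation}\label{activity}
0\le\xi(Q)-|E(Q)|-\act(Q)\le|\partial Q|.
\end{equation}

Finally, the uniform spanning tree is negatively associated \cite{FM,BBL}. Thus $\EE\prod_iF_i\le\prod_i\EE F_i$ for nonnegative functions $F_i$ of disjoint sets of edges that are all increasing or all decreasing. Hoeffding's inequality therefore holds for sums of bounded increasing functions of disjoint sets of edges.

\subsection{The sandpile Markov decision process}

At time $t$ the controller sees a stable configuration $\eta_t$ and may remove one grain. A grain is then added at a uniform vertex of $V$, and stabilization gives $\eta_{t+1}$. The cost of the step is the number of topplings, plus $\beta$ if a grain was removed. It suffices to consider stationary deterministic policies, and the gain from any initial state is a convex combination of the stationary mean costs on the recurrent classes \cite{Put}. We therefore always run the chain in stationarity on an arbitrary recurrent class.

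A local intervention policy with set $W$ removes a grain from some vertex of $W$ if $\eta_t(W)>0$, and does nothing otherwise. We put $U=V\setminus W$. In stationarity, $\eta_t|_U\in\Rec(U)$ by \cite[Theorem 3.4]{JJBL}.

A \emph{window} consists of the steps between two times $t_1<t_2$. Let $A$, $R$ and $w$ count the additions, removals and topplings at each vertex during the window. Then
\begin{equation}\label{balance}
\Delta w=A-R+\zeta,\qquad \zeta:=\eta_{t_1}-\eta_{t_2}.
\end{equation}
Taking expectations, the stationary toppling rates $\mathsf t(x)$ and removal rates $\mathsf r(x)$ satisfy
\begin{equation}\label{rates}
\Delta\mathsf t=n^{-1}\one-\mathsf r.
\end{equation}

\section{Local intervention policies on general graphs}\label{sec:general}

We first derive the lower bound. We then prove structural results for arbitrary intervention sets, and combine them with a density estimate to obtain Theorem \ref{main}.

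\subsection{The obstacle problem and the lower bound}

The functions satisfying \eqref{obstacle} include $0$, are bounded above by $\phi$, and are closed under pointwise maxima and limits. Hence a largest one, $q$, exists. Put
\[
u=\beta-q,\qquad\lambda=1-\Delta q\ge0.
\]
We have $\lambda=0$ outside $W_\beta$, since otherwise $q$ could be increased at one vertex.

For $W\subseteq V_2$, let $p_W(x)$ be the probability that simple random walk from $x$ hits $W$ before $s$. Let $\phi_W=G_{V\setminus W}\one$, extended by zero, and $q^W=\phi_W+\beta p_W$. The maximum principle gives $q\le q^W$, with equality for $W=W_\beta$. With $b_{xy}$ the number of edges between $x$ and $y$, the thresholds of \cite{JJBL} are
\[
\underline\beta_W=\max_{x\in V_2\setminus W}\frac{\phi_W(x)}{1-p_W(x)},\qquad
\overline\beta_W=\min_{x\in W:\ \Delta p_W(x)>0}\frac{1+\sum_yb_{xy}\phi_W(y)}{\Delta p_W(x)},
\]
where $\max\emptyset=0$, $\min\emptyset=\infty$, and a zero denominator gives $\infty$.

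\begin{thm}\label{lower}
On any graph, and on any recurrent class of any policy $\pi$,
\begin{equation}\label{identity}
g^\pi=\gamma+\ip\lambda{\mathsf t}+\ip u{\mathsf r}.
\end{equation}
In particular $g^*\ge\gamma$. A set $W\subseteq V_2$ satisfies $\underline\beta_W\le\beta\le\overline\beta_W$ if and only if $q^W=q$, which holds for $W=W_\beta$. In that case every local intervention policy with set $W$ has $g^\pi=\gamma+\sum_{x\in W}\lambda(x)\mathsf t(x)$.
\end{thm}

\begin{proof}
By \eqref{rates}, $\ip{\Delta q}{\mathsf t}=\gamma-\ip q{\mathsf r}$. Together with $g^\pi=\mathsf t(V)+\beta\mathsf r(V)$ this gives \eqref{identity}. Removals occur only in $V_2$, where $u\ge0$, so $g^\pi\ge\gamma$. The inequalities $\underline\beta_W\le\beta\le\overline\beta_W$ say exactly that $q^W\le\beta$ on $V_2\setminus W$ and $\Delta q^W\le1$ on $W$, that is, that $q^W$ satisfies \eqref{obstacle}. Since $q\le q^W$, this is equivalent to $q^W=q$. In that case $u=0$ on $W$ and $\lambda=0$ outside $W$.
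\end{proof}

A topple-free set lies in $V_2$ and has $\mathsf t=0$ on it. We thus recover \cite[Theorem 3.10]{JJBL}.

\subsection{Structural results for local intervention policies}

For the rest of Section \ref{sec:general}, all degrees in $V$ are at most $D$, and $C,c>0$ denote constants that depend only on $D$ unless stated otherwise. Probability estimates are for $n$ sufficiently large. \emph{With high probability} means with probability $1-O(n^{-8})$, and \emph{all windows} means all windows in $[0,n^4]$. Fix a local intervention policy with set $W$.

The first lemma says that outside $W$ the configuration is a nearly uniform one, modified by additions at the boundary. For $S\subseteq V$, let $\mathcal B_S$ be the set of vectors in $\{0,\dots,n^5\}^S$ that are supported on endpoints of $\partial S$.

\begin{lem}\label{mixing}
For $S\subseteq U$ and any time $t$, we can write $\eta_t|_S=[\sigma+b]_S$ with random $b\in\mathcal B_S$ and $\sigma\in\Rec(S)$, where the law of $\sigma$ is at most twice the uniform law.
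\end{lem}

\begin{proof}
If $S=V$, the chain is uncontrolled and $\eta_t$ is uniform. Otherwise, restrict \eqref{balance} to $S$ for the window from $t-n^3$ to $t$. This gives the representation with $\sigma=[(\eta_{t-n^3}+A)|_S]_S$, where $b$ counts the grains received from $V\setminus S$. Since $w\le n(n^3+Dn)$, we have $b\in\mathcal B_S$.

For the law of $\sigma$ we argue as in \cite[Theorem 2.11]{JLP}. The characters of $\ZZ^S/\Delta_S\ZZ^S$ correspond to vectors $\theta\in(-\frac12,\frac12]^S$ with $\Delta_S\theta\in\ZZ^S$. If $\max|\theta|<1/(2D)$, then $\Delta_S\theta=0$ and hence $\theta=0$. For a nontrivial character, the Fourier coefficient of one addition therefore satisfies
\[
\frac1n\Big||V\setminus S|+\sum_{x\in S}e^{2\pi i\theta(x)}\Big|\le1-\frac cn.
\]
There are at most $D^n$ characters and $D^n(1-c/n)^{n^3}\le1$. Fourier inversion, given $\eta_{t-n^3}$, completes the proof.
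\end{proof}

The vector $b$ may depend on $\sigma$, so our estimates must hold for all $b$ at once.

Call a time $t$ \emph{clear} if $\eta_t(W)=0$, and call a window clear if both of its endpoints are. The next lemma reduces bounds on toppling rates to bounds on short clear windows.

\begin{lem}\label{clear}
Let $1/n\le\alpha\le1$, and let $p:V\to[0,1]$ satisfy $\Delta p\ge0$, $p\ge1-\alpha$ on $W$, and $p(V)\le(1-2\alpha)n$. Suppose that with high probability $|\ip{p\one_U}\zeta|\le B$ for all windows. Let $T$ be an integer with
\[
C(B/\alpha+\alpha^{-2}\log n)\le T\le n.
\]
If $0\le f\le1$, $Y\ge0$, and with high probability $\ip fw\le YT$ for all clear windows of length at most $3T$, then $\ip f{\mathsf t}\le Y+1$.
\end{lem}

\begin{proof}
By Hoeffding's inequality, with high probability every window, of length $k$ say, has $\ip pA\le(1-\frac32\alpha)k+C\alpha^{-1}\log n$. If it has no clear time in its interior, then $\ip pR\ge(1-\alpha)(k-1)$. Since $\ip p{\Delta w}\ge0$, equation \eqref{balance} yields
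\[
\alpha k/2\le1+C\alpha^{-1}\log n+\ip p\zeta.
\]
The last term is always at most $Dn$, so there is a clear time before $n^3$. It is at most $B$ if the window starts at a clear time, so later clear times are less than $T$ apart. Hence, with high probability, the $T$ steps after time $2n^3$ lie in a clear window of length at most $3T$. The expectation of $\ip fw$ over these steps is $T\ip f{\mathsf t}$. An avalanche has at most $2Dn^3$ topplings, so the exceptional event contributes at most $T$.
\end{proof}

In a clear window, topplings in $W$ force removals nearby. For $f\ge0$, let $\tr(f)$ be the sum over $e\in\partial W$ of the value of $f$ at the endpoint of $e$ in $W$.

\begin{lem}\label{trap}
In a clear window of length $k$,
\[
w(W)\le C\ip wR+C\|\nabla w\|_{1,W}+\tr(w),\qquad \|\nabla w\|_{1,W}\le\sqrt{Dk}\,\|\nabla w\|_{2,W}.
\]
\end{lem}

\begin{proof}
Let $xy\in E(W)$ with $w(x)+w(y)>0$. The last toppling at $x$ or $y$ leaves a grain at the other endpoint, which must be removed before the window ends. Thus $R(x)+R(y)\ge1$. There are at most $Dk$ such edges, which gives the second bound. It also follows that $w(x)\le w(x)R(x)+w(y)R(y)+|w(x)-w(y)|$ for every $xy\in E(W)$. Sum this over $x\in W$, choosing one neighbor $y\in W$ for each $x$. Vertices with no such neighbor are counted in $\tr(w)$.
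\end{proof}

\begin{lem}\label{always}
For every $n$, there is a local intervention policy with set $V$ and gain at most $\beta+D(D+1)^2$.
\end{lem}

\begin{proof}
Fix a neighbor $x_0$ of the sink, and remove at $x_0$ only if no other vertex is occupied. The mass present just after the decision never increases, so it is constant on a recurrent class. If it were at least $D$, no grain would be removed at $x_0$. Then at most $D$ consecutive additions there would send a grain to the sink, a contradiction. Hence an avalanche involves at most $D$ grains. Its set $S$ of toppled vertices is connected. Each edge of $E(S)$ accounts for a distinct grain of the final configuration, namely the last one sent along it. So $|S|\le D+1$, and the bound $G_S\le|S|$ shows that no vertex topples more than $D(D+1)$ times.
\end{proof}

\subsection{Near-optimality on graphs of bounded degree}

We next show that a subset of $U$ with small boundary cannot store or release much sand.

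\begin{prop}\label{mass}
For $\kappa\in(0,1)$ there is $C_\kappa$, depending also on $D$, such that the following holds with $K=C_\kappa\log n$. With high probability, for all windows,
\[
|\zeta(S)|\le2\kappa|S|+2K|\partial S|\quad(S\subseteq U),\qquad A(S)\le\frac{2(t_2-t_1)}n|S|+K|\partial S|\quad(S\subseteq V).
\]
\end{prop}

\begin{proof}
Constants in this proof may depend on $\kappa$. We first find $\mu_S\in[0,D|S|]$ such that a uniform $\xi\in\Rec(S)$ satisfies
\begin{equation}\label{lln}
\PP\big(|\xi(S)-\mu_S|>\kappa|S|+|\partial S|\big)\le Ce^{-c|S|}.
\end{equation}
Order $E(S)$ by independent uniform labels, put $\partial S$ last, and generate $\xi$ from an independent uniform spanning tree $\cT$. Let $k=\lceil4D/\kappa\rceil$. Let $Z_1$ count the edges of $E(S)$ whose endpoints are joined by at most $k$ earlier edges of $\cT$. Let $Z_2$ count the edges $e\in E(S)$ whose tree path, read from a fixed endpoint, stays in $S$, has length greater than $k$, and begins with $k$ edges earlier than $e$. Then $Z_1\le\act(S)\le Z_1+Z_2$, and $\EE[Z_2\mid\cT]\le D|S|/k\le\kappa|S|/4$.

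Split $E(S)$ into at most $C$ classes, so that the edges of one class have disjoint $k$-neighborhoods in $(S,E(S))$. Given $\cT$, the summands of $Z_2$ in one class are independent. Given the labels, the summands of $Z_1$ in one class are increasing functions of disjoint parts of $\cT$. They also use disjoint sets of labels, so the moment generating function of their sum is at most the product of the individual ones. Hoeffding's inequality thus applies to both sums in each class. By \eqref{activity}, we obtain \eqref{lln} with $\mu_S=|E(S)|+\EE Z_1$.

A set $S$ is determined by $\partial S$, so at most $(Dn)^j$ sets have $|\partial S|=j$. For such a set, $|\eta_t(S)-\mu_S|>\kappa|S|+Kj$ is possible only if $D|S|>Kj$. In that case Lemma \ref{mixing}, \eqref{lln} and a union bound over $b$ bound its probability by $C(n^5+1)^je^{-cKj}$. For large $C_\kappa$, summing over $j\ge1$, sets and times proves the first assertion. The second follows from the same count and $\EE e^{A(S)}\le\exp(2(t_2-t_1)|S|/n)$.
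\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We may assume that $\varepsilon$ is small in terms of $D$, and prove the upper bound with $1+C\varepsilon$ in place of $1+\varepsilon$. In this proof we impose $q\le\beta$ on all of $V$ in \eqref{obstacle}. This can only decrease $\gamma$, and \eqref{identity} remains valid. Now $0\le q\le\beta$, $0\le\lambda\le1$, and $\lambda=0$ wherever $u>0$. Put $\kappa=\varepsilon^2$, take $K\ge1$ from Proposition \ref{mass}, and set $K'=K/\kappa$ and $\theta=\varepsilon\beta$.

If $n$ is bounded in terms of $D$ and $\varepsilon$, never intervening suffices, since its gain is $\phi(V)/n\le n^2$. If $\beta\le K'^2/\varepsilon^3$ or $\gamma\ge(1-2\varepsilon)\beta$, use Lemma \ref{always}. Assume that none of these cases occurs.

\emph{Step 1: the intervention set.} Let $W$ maximize $|W|-K'|\partial W|$ among the subsets of $\{u\le\theta\}$, and take any local intervention policy with this set. For $S\subseteq V$ we have $|\partial(W\setminus S)|\le|\partial W|-\tr(\one_S)+|\partial S|$. Comparing $W$ with $W\setminus S$ gives $\tr(\one_S)\le|\partial S|+|S\cap W|/K'$. For $S\subseteq\{u\le\theta\}$, comparing $W$ with $W\cup S$ gives $|S\cap U|\le K'|\partial S|$. By \eqref{coarea}, every $f\ge0$ satisfies
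\begin{align}
\tr(f)&\le\|\nabla f\|_1+f(W)/K',\label{iso1}\\
f(U)&\le K'\|\nabla f\|_1\quad\text{if $f$ is supported in }\{u\le\theta\}.\label{iso2}
\end{align}
Moreover, $|\partial(S\cap U)|\le|\partial S|+\tr(\one_S)$. Proposition \ref{mass} therefore shows that, with high probability, for all windows and all $f\ge0$,
\begin{equation}\label{dual}
|\ip{f\one_U}\zeta|\le2\kappa f(V)+4K\|\nabla f\|_1,\qquad \ip fA\le\frac{2(t_2-t_1)}nf(V)+K\|\nabla f\|_1.
\end{equation}

\emph{Step 2: clear times.} Since $\|\nabla q\|_2^2=\ip q{\Delta q}\le\gamma n$, we have $\|\nabla q\|_1\le n\sqrt{D\gamma}$. Hence
\begin{equation}\label{qbound}
|\ip{q\one_U}\zeta|+K\|\nabla q\|_1\le C\kappa(\gamma+K'^2)n\le C\kappa\beta n.
\end{equation}
Lemma \ref{clear} thus applies with $p=q/\beta$, $\alpha=\varepsilon$ and $T=\lceil C\varepsilon n\rceil$. Consider a clear window of length at most $3T$ on the event \eqref{dual}, and put $X=w(V)$ and $\cE=\|\nabla w\|_2^2$.

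\emph{Step 3: topplings in $W$.} As $\zeta$ vanishes on $W$, pairing \eqref{balance} with $w$ gives
\[
\cE+\ip wR=\ip w{A+\zeta}\le C\varepsilon X+CK\sqrt{n\cE}.
\]
Lemma \ref{trap} and \eqref{iso1} give $w(W)\le C\ip wR+C\sqrt{n\cE}$. Therefore
\begin{equation}\label{inW}
\cE+w(W)\le C\varepsilon X+CK^2n.
\end{equation}

\emph{Step 4: contact points outside $W$.} Let $\chi=(1-u/\theta)_+$ on $V$. Then $\lambda\le\chi\le1$, and $\Delta\chi\le\Delta q/\theta\le1/\theta$ wherever $\chi>0$. In particular $\|\nabla\chi\|_2^2\le n/\theta$. Write a bar for the average over the two endpoints of an edge, so that $\nabla(w\chi)=\bar\chi\nabla w+\bar w\nabla\chi$. Then
\[
\sum_E\bar w|\nabla\chi|^2=\ip{w\chi}{\Delta\chi}-\sum_E\bar\chi\,\nabla w\,\nabla\chi\le X/\theta+\sqrt{n\cE/\theta}.
\]
Using $|\nabla\chi|\le\theta^{-1/2}+\theta^{1/2}|\nabla\chi|^2$, we get $\|\nabla(w\chi)\|_1\le CX/\sqrt\theta+C\sqrt{n\cE}$. Since $K'/\sqrt\theta\le\varepsilon$, inequalities \eqref{iso2} and \eqref{inW} yield
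\begin{equation}\label{lw}
\ip\lambda w\le w(W)+(w\chi)(U)\le C\varepsilon X+CK'^2n.
\end{equation}

\emph{Step 5: conclusion.} By \eqref{balance}, \eqref{dual} and \eqref{qbound},
\[
X=\ip\lambda w+\ip q{A-R+\zeta}\le\ip\lambda w+CT\gamma+CK'^2n.
\]
Inserting this in \eqref{lw} gives $\ip\lambda w\le C\varepsilon T\gamma+CK'^2n$. By Lemma \ref{clear}, $\ip\lambda{\mathsf t}\le C\varepsilon\gamma+CK'^2/\varepsilon$. Finally, $u\le2\varepsilon q$ on $W$ and $\ip q{\mathsf r}=\gamma-\ip{\Delta q}{\mathsf t}\le\gamma$, so $\ip u{\mathsf r}\le2\varepsilon\gamma$. The theorem follows from \eqref{identity}.
\end{proof}

\section{Applications to specific graph classes}\label{sec:app}

\subsection{The $d$-dimensional lattice}

Let $V$ be a box of side $L$ in dimension $d\ge2$, so that $n=L^d$. By \cite[Theorem 3.3]{JJBL}, $\beta_c=\max\phi$. We may assume that $L$ is large. Constants now depend only on $d$, and $\Lambda$ denotes a quantity of the form $C(\log L)^C$ that may change from line to line.

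Functions are extended by zero to the whole lattice, except that $u=\beta-q$ equals $\beta$ outside $V$. Distances and $|x|$ refer to the maximum norm, and $\delta(x)$ is the distance from $x$ to the complement of $U$ in the lattice.

Let $P=I-\Delta/(4d)$ be the kernel of the lazy random walk on the whole lattice. We use the standard estimates \cite{LL}
\begin{equation}\label{heat}
\|\nabla P^j(x,\cdot)\|_1\le\frac C{\sqrt{j+1}},\qquad\|\Delta P^j(x,\cdot)\|_1\le\frac C{j+1},\qquad G\one_{Q\cap V}\le Cr^2\log L,
\end{equation}
where $Q$ is any cube of side $r$. We also use Harnack's inequality and the gradient estimate: if $v\ge0$ is harmonic on $U$, then $|v(y)-v(x)|\le Cv(x)/\delta(x)$ for $x\in U$ and $y\sim x$.

\subsubsection{The density outside the intervention set}

We first sharpen Proposition \ref{mass}. Suppose that $\nu$ is supported in a cube $Q$ of side $2^k$, and that $|\nu(Q')|\le Kr^{d-1}$ for each dyadic subcube $Q'$, where $r$ is the side of $Q'$. Then every finitely supported $a$ satisfies
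\begin{equation}\label{dyadic}
|\ip a\nu|\le C(k+1)K\|\nabla a\|_1.
\end{equation}
Indeed, let $a_i$ be the function on $Q$ obtained by averaging $a$ over the dyadic cubes of side $2^i$. The Poincar\'e inequality gives $\|a_i-a_{i+1}\|_1\le C2^i\|\nabla a\|_1$, and summation along lines gives $\|a_k\|_1\le2^k\|\nabla a\|_1$. A function $f$ that is constant on the dyadic cubes of side $2^i$ has $|\ip f\nu|\le K2^{-i}\|f\|_1$. Telescoping proves \eqref{dyadic}.

\begin{lem}\label{uniform}
Let $\xi$ be uniform on $\Rec(S)$ with $S\subseteq V$, and let $Q\subseteq S$ be a cube whose side is a power of two. For $z\ge\log n$, with probability at least $1-e^{-z}$, all finitely supported $a$ satisfy
\[
|\ip{a\one_Q}{\xi-\EE\xi}|\le C\sqrt z\,(\log n)^2\|\nabla a\|_1.
\]
\end{lem}

\begin{proof}
Let $Q'$ be a dyadic subcube of side $2^k$. The level of an edge of $E(Q')$ is the least $i$ such that the edge lies in a dyadic cube of side $2^i$. Order $E(Q')$ by level and put all other edges last. The number of active edges of level $i$ in a dyadic cube of side $2^i$ is at most $d2^{i(d-1)}$, and it is an increasing function of the part of $\cT$ inside that cube. By negative association, the total over the $2^{(k-i)d}$ such cubes is sub-Gaussian about its mean, with scale
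\[
C2^{(k-i)d/2}2^{i(d-1)}\le C2^{k(d-1)}.
\]
Sum over $i$ and use \eqref{activity}. A union bound over levels and subcubes shows that, with probability at least $1-e^{-z}$, every $Q'$ has $|\xi(Q')-\EE\xi(Q')|\le C\sqrt z\,(\log n)2^{k(d-1)}$. Now apply \eqref{dyadic}.
\end{proof}

There are too many $b\in\mathcal B_U$ for a direct union bound at this precision. The next proof shows that, locally, their effects are approximated by a much smaller family.

\begin{prop}\label{rigid}
Let $U\subseteq V$, let $\sigma$ be uniform on $\Rec(U)$, and put $m=\EE\sigma$ and $\xi^b=[\sigma+b]_U$. With probability at least $1-n^{-20}$, for all $b\in\mathcal B_U$ and all $v\ge0$ harmonic on $U$,
\[
|\ip{v\one_U}{\xi^b-m}|\le\Lambda\sum_{x\in U}\frac{v(x)}{\delta(x)}.
\]
\end{prop}

\begin{proof}
Let $r_j$ be the least power of two that is at least $\sqrt{j+1}\log n$. Call $(x,j)$ admissible if $\delta(x)\ge10r_j$. There are at most $n^2$ admissible pairs. We claim that, with the stated probability, all of them satisfy
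\begin{equation}\label{claim}
|P^j(\xi^b-m)(x)|\le F/\sqrt{j+1}\qquad\text{for all }b\in\mathcal B_U.
\end{equation}
Here $F=C_M(\log n)^{d+3}$, where first $M\ge4$ and then $C_M\ge1$ are chosen large. Constants $C$ do not depend on $M$.

For $j\le M$ the claim is trivial. Fix an admissible $(x,j)$ with $j>M$. It suffices to bound by $4n^{-40}$ the probability that \eqref{claim} fails at $(x,j)$ but holds at all admissible pairs with smaller second entry. This event depends only on $\sigma$, so we may construct $\sigma$ in a way adapted to $(x,j)$.

Put $r=r_j$, $Q=x+[-r,r)^d$, $Q^+=x+[-4r,4r)^d$ and $i=\lfloor j/M\rfloor$. Let $\Gamma$ be the outer vertex boundary of $Q$. The walk travels distance $r/2$ within $j$ steps with probability at most $Ce^{-c\log^2n}$. All functions below are bounded by a fixed power of $n$, so this event causes errors smaller than any power of $1/n$, which we absorb in the constants.

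\emph{Step 1: a local source of uniformity.} Let $\sigma'$ and $\tau$ be independent and uniform on $\Rec(U)$ and $\Rec(Q)$. Set $\sigma=[\sigma'+\tau]_U$, which is uniform. By Lemma \ref{uniform}, except with probability $3n^{-40}$, all finitely supported $a$ satisfy
\begin{equation}\label{good}
|\ip{a\one_{Q^+}}{\sigma-m}|+|\ip{a\one_{Q^+}}{\sigma'-m}|+|\ip a{\tau-\EE\tau}|\le C(\log n)^3\|\nabla a\|_1.
\end{equation}
Write $\xi^b=\sigma'+\tau+b-\Delta_Uw^b$ with $w^b\in\ZZ^U$. Put $\psi=G_U\EE\tau$ and $f^b=w^b-\psi$. Then $|f^b|\le n^8$, and on $Q^+$,
\[
\Delta f^b=(\sigma'-m)+(\tau-\EE\tau)-(\xi^b-m).
\]
For $y\in\Gamma$ and $k<i$, the pair $(y,k)$ is admissible, because $r_k\le r/2$. Thus \eqref{claim}, \eqref{good} and \eqref{heat} give $|P^k\Delta f^b(y)|\le CF/\sqrt{k+1}$. Since $I-P^i=\frac1{4d}\sum_{k<i}P^k\Delta$, it follows that
\begin{equation}\label{smooth}
|f^b-P^if^b|\le CF\sqrt i\quad\text{on }\Gamma.
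\end{equation}

\emph{Step 2: a small net.} There is a deterministic set $\mathcal N$ of functions on $\Gamma$, with $\log|\mathcal N|\le CM^{d/2}(\log n)^{2d+1}$, that approximates $P^if|_\Gamma$ to within $1$ whenever $|f|\le n^8$. To see this, replace $f$ by the periodic extension of $f|_{Q^+}$. The operator $P^i$ multiplies the Fourier mode $k\in[-4r,4r)^d$ by at most $\exp(-ci|k|^2/r^2)$, and $i/r^2\ge c/(M\log^2n)$. We may therefore discard the modes with $|k|>\sqrt M\log^2n$ and round the other coefficients to precision $1/n$.

For $h\in\mathcal N$, let $w_h$ be the unique integer function on $Q\cup\Gamma$ that equals $\lfloor\psi+h\rfloor$ on $\Gamma$ and makes $\xi_h:=(\sigma'+\tau-\Delta w_h)|_Q$ recurrent on $Q$. The class of $\xi_h$ is that of $\tau$ shifted by an independent vector, so $\xi_h$ is uniform on $\Rec(Q)$. By Lemma \ref{uniform} and \eqref{heat}, except with probability $n^{-40}$,
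\begin{equation}\label{net}
|P^j(\xi_h-\EE\tau)(x)|\le CM^{d/4}(\log n)^{d+3}/\sqrt j\qquad\text{for all }h\in\mathcal N.
\end{equation}

\emph{Step 3: comparison.} Given $b$, use \eqref{smooth} to choose $h\in\mathcal N$ such that $e=w^b-w_h$ satisfies $|e|\le CF\sqrt i$ on $\Gamma$. On $Q$ we have $\xi^b=\xi_h-\Delta e$. Suppose that $\max_Qe>\max_\Gamma e$, and let $S$ be the set of maximizers. As $e$ is integer-valued, $\Delta e(y)$ is at least the number of neighbors of $y$ outside $S$ for each $y\in S$. So $\xi^b(y)$ is less than the number of neighbors of $y$ in $S$, contradicting recurrence. Exchanging the roles of $\xi^b$ and $\xi_h$, we conclude that $|e|\le CF\sqrt i$ on $Q$.

The second bound of \eqref{heat} now gives $|P^j(\xi^b-\xi_h)(x)|\le CF/\sqrt{Mj}$. With \eqref{net}, this bounds $P^j(\xi^b-\EE\tau)(x)$ for every $b$, including $b=0$. Since $\xi^0=\sigma$, we have $\xi^b-m=(\xi^b-\EE\tau)-(\xi^0-\EE\tau)+(\sigma-m)$. Using \eqref{good} for the last term,
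\[
\sqrt{j+1}\,|P^j(\xi^b-m)(x)|\le CF/\sqrt M+CM^{d/4}(\log n)^{d+3}\le F
\]
for large $M$ and $C_M$. This proves \eqref{claim}.

\emph{Step 4: harmonic test functions.} For a power of two $r\ge2$, let $\theta_r$ be $\one_{\{\delta\ge2r\}}$ averaged twice over cubes of radius $r/2$. Then $\theta_r=0$ where $\delta<r$, $\theta_r=1$ where $\delta\ge3r$, $|\nabla\theta_r|\le C/r$ and $|\Delta\theta_r|\le C/r^2$. Let $r_0$ be a power of two comparable to a large multiple of $\log n$. The function $v(\one_U-\theta_{r_0})$ is supported in $\{0<\delta<3r_0\}$, so it contributes at most $\Lambda\sum_Uv/\delta$.

For $r\ge r_0$, put $a=v(\theta_r-\theta_{2r})$. Both $a$ and $\Delta a$ are supported in $U_r=\{r-1\le\delta\le6r+1\}$, and $|\Delta a|\le Cv/r^2$ by the gradient estimate. Take $j=\lfloor cr^2/\log^2n\rfloor\ge1$, with $c$ so small that $(x,j)$ is admissible for all $x\in U_r$. By \eqref{claim},
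\[
|\ip a{\xi^b-m}|=\Big|\ip a{P^j(\xi^b-m)}+\frac1{4d}\sum_{k<j}\ip{\Delta a}{P^k(\xi^b-m)}\Big|\le\frac\Lambda r\,v(U_r).
\]
Summing over $r$ completes the proof.
\end{proof}

\subsubsection{The geometry of the intervention set}

From now on $16\le\beta<\beta_c$ and $W=W_\beta$, which is nonempty because $q\ne\phi$. Translate the lattice so that the box is centered at the origin, and put
\[
\rho=1+\max_{y\in W}|y|,\qquad J=L/\rho\ge1.
\]

\begin{lem}\label{shape}
\begin{enumerate}
\item[(a)] Let $\omega=\pm e_i$, or $\omega=\pm e_i\pm e_j$ with $i\ne j$. If $\omega\cdot(x+\omega/2)\ge0$, then $u(x+\omega)\ge u(x)$.
\item[(b)] The set $W$ is at distance at least $\sqrt\beta/2$ from $V^c$. Moreover, $\delta\le C\sqrt\beta$ and $\beta-\gamma\ge c\beta^{3/2}/L$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $\vartheta$ be the reflection exchanging $x$ and $x+\omega$, and $\mathcal H$ the open half-space on the side of $x+\omega$. The reflection preserves the lattice and maps $V\cap\mathcal H$ into $V$. Suppose that $f=q-q\circ\vartheta$ has a positive maximum over $\mathcal H$ at $z$. Then $z\in V$ and $q(\vartheta z)<\beta$, so $\Delta q(\vartheta z)=1$ and $\Delta f(z)\le0$. A neighbor of $z$ outside $\mathcal H$ is fixed by $\vartheta$ or equals $\vartheta z$, so $f\le0$ there. Hence all neighbors of $z$ are maximizers in $\mathcal H$. Iterating leads outside $V$, a contradiction.

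(b) Let $k=\lceil\sqrt\beta\rceil$, and let $y$ be the distance to the layer of $V^c$ next to a given face. The function $y(k-y)/2+\beta y/k$ has Laplacian $1$, so it dominates $q$ on $\{0\le y\le k\}$ by the maximum principle. Hence $q(x)\le2\sqrt\beta\,\mathrm{dist}(x,V^c)$, which gives the first claim. It also shows that $u\ge\beta/2$ on at least $c\sqrt\beta L^{d-1}$ vertices, which gives the third. If $\mathrm{dist}(x,V^c)\ge\sqrt{2d\beta}$, the restriction of $z\mapsto\beta-\|z-x\|_2^2/(2d)$ to $V$ satisfies \eqref{obstacle}, so $x\in W$. This gives the second.
\end{proof}

\begin{lem}\label{trace}
Suppose that $\rho$ and $\beta$ exceed a large constant. Then $|\partial W|\le C\rho^{d-1}$, and for $f\ge0$ and integers $1\le H\le c\rho$,
\begin{equation}\label{tr1}
\tr(f)\le\frac CHf(W)+C\sqrt{H\rho^{d-1}}\,\|\nabla f\|_{2,W}.
\end{equation}
If $v\ge0$ is harmonic on $U$ and zero outside $V$, then
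\begin{equation}\label{tr2}
\sum_Uv/\delta\le\Lambda J\tr(v).
\end{equation}
\end{lem}

\begin{proof}
Start from a point of $W$ with nonnegative coordinates and maximal norm. By Lemma \ref{shape}(a), we stay in $W$ when we move one unit from a coordinate to another that is smaller by at least $2$. We arrive at a point whose coordinates all exceed $\rho/d-2$. Thus $W$ contains a central cube of radius $c\rho$.

Let $y\in W$ have a neighbor outside $W$. By symmetry, assume that its coordinates are nonnegative and $y_1=|y|\ge c\rho$. If $y+e_1$ were in $W$, Lemma \ref{shape}(a) would put every neighbor of $y$ in $W$. So $y$ is the last point of $W$ on its line in direction $e_1$, which bounds $|\partial W|$. The segments $\{y-ke_1:0\le k<H\}$ for such $y$ are disjoint and lie in $W$. Bound $f(y)$ by the average plus the total variation of $f$ on the segment. Summation and the Cauchy--Schwarz inequality give \eqref{tr1}.

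For \eqref{tr2}, note that on $U$ we have $v=\sum G_U(\cdot,x')v(y)$, summed over the edges $yx'$ from $W$ to $U$. It therefore suffices to show, for $y$ as above and simple random walk $(X_k)$ started at $x'$ and killed on leaving $U$, that
\begin{equation}\label{occupation}
\EE\sum_k1/\delta(X_k)\le\Lambda J.
\end{equation}
Put $\omega_1=e_1$ and $\omega_j=e_1+e_j$ for $j\ge2$. Within distance $c\rho$ of $y$, the function $u$ is nondecreasing in each direction $\omega_j$.

\emph{Time spent near the boundary.} For $r\le c\rho$, the set $W$ contains the points $y-\sum_jk_j\omega_j$ with $0\le k_j\le r/d$, and there are at least $cr^d$ of them. The same holds at every boundary vertex of $W$. By the local central limit theorem, a walk at a point with $\delta\le2r$ is killed within $Cr^2$ steps with probability at least $c$. Its expected number of visits to $\{\delta\le2r\}$ is therefore at most $Cr^2$. For $r>c\rho$, this argument still covers the points within $2r$ of $V^c$, while those within $2r$ of $W$ lie in a cube of side $Cr$. By \eqref{heat}, the expected number of visits is at most $Cr^2\log L$ for every $r$ and every starting point.

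\emph{Escape from the boundary.} Let $\ell=c\min\{\rho,\sqrt\beta\}$ and $h(x)=\sum_j(u(x+\omega_j)-u(x))$. Within distance $4\ell$ of $y$ we have $h\ge0$. There $x\in U$ implies $x+\omega_j\in U$, so $h$ is harmonic at the points of $U$. Also $h(x')\le C$, because $u(y)=0$ and $\sum_{z'\sim z}u(z')\le2du(z)+1$ for $z\in V$.

Suppose that $|x-y|\le\ell$ and $\delta(x)\ge C$. Summing $\Delta u=-1$ over the cube of radius $\delta(x)/4$ about $x$, we find an edge on its boundary with $|\nabla u|\ge c\delta(x)$. Since $e_1=\omega_1$ and $e_j=\omega_j-\omega_1$, this increment is bounded by the sum of two nearby values of $h$. Harnack's inequality gives $h(x)\ge c\delta(x)$.

By optional stopping, the walk reaches $\{\delta\ge r\}$ while staying within $\ell$ of $y$ with probability at most $C/r$. For $r\le c\ell/\log L$, it survives $Cr^2\log L$ steps in $\{\delta<r\}$ with probability at most $1/L$, and it moves distance $\ell/2$ in that time with probability at most $C/L$. So for these $r$ it reaches $\{\delta\ge r\}$ with probability at most $C/r$. By monotonicity, the probability is at most $C/r+C(\log L)/\ell$ for all $r$.

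Summing over powers of two $r\le C\sqrt\beta$, the left side of \eqref{occupation} is at most
\[
C\sum_r\frac1r\Big(\frac1r+\frac{\log L}\ell\Big)r^2\log L\le\Lambda(1+\sqrt\beta/\ell)\le\Lambda J.\qedhere
\]
\end{proof}

\subsubsection{Gain and near-optimality}

\begin{proof}[Proof of Theorem \ref{lattice}]
By Theorem \ref{lower}, $g^\pi-\gamma=\ip\lambda{\mathsf t}$. Here $0\le\lambda\le\one_W$, because $q$ is maximal on $W$. From \eqref{rates} we have $\mathsf t\le\phi/n$, so
\begin{equation}\label{crude}
\ip\lambda{\mathsf t}\le C\rho^dL^{2-d}=CL^2J^{-d}.
\end{equation}
We will show that
\begin{equation}\label{fine}
\ip\lambda{\mathsf t}\le\Lambda J^{(4-d)_+}.
\end{equation}
This suffices. Indeed, $\phi-q=G\lambda$ and \eqref{heat} give $\beta_c-\beta\le C\rho^2\log L$, so $J^2\le\Lambda\beta_c/(\beta_c-\beta)$. The bound $\Lambda L^{(4-d)_+/2}$ follows from \eqref{fine} if $J^2\le L$, and from \eqref{crude} otherwise.

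If $\rho\le\Lambda J$, then $L\le\Lambda J^2$ and \eqref{crude} implies \eqref{fine}. We may therefore assume that $\rho/J$ exceeds a sufficiently large power of $\log L$.

By Lemma \ref{mixing} and Proposition \ref{rigid}, with high probability, all windows and all $v\ge0$ harmonic on $U$ satisfy
\begin{equation}\label{zeta}
|\ip{v\one_U}\zeta|\le\Lambda\sum_Uv/\delta.
\end{equation}
By Bernstein's inequality, with high probability the number of additions in each cube of side $r$, during each window of length at most $n$, is within $Cr^{d/2}\log n\le Cr^{d-1}\log n$ of its mean. For these windows, \eqref{dyadic} gives
\begin{equation}\label{additions}
\ip aA\le\frac{t_2-t_1}n\,a(V)+\Lambda\|\nabla a\|_1\qquad\text{for all $a$ supported in }V.
\end{equation}

Take $p=p_W$. Since $q\ge\beta p$, Lemma \ref{shape}(b) gives $p(V)\le(1-2\alpha)n$ with $\alpha=c\sqrt\beta/L$. By \eqref{zeta} and Lemma \ref{trace}, $|\ip{p\one_U}\zeta|\le\Lambda J\rho^{d-1}\le\Lambda L^{d-1}$. Hence Lemma \ref{clear} applies with $T=\lceil\Lambda n/\sqrt\beta\rceil\ge L^{d-1}$. The assumed lower bound on $\beta$ makes $T/n$ smaller than any prescribed constant.

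Consider a clear window of length at most $3T$. Let $v$ equal $w$ on $W$, be harmonic on $U$, and vanish outside $V$. Put $\cE=\|\nabla v\|_2^2$. Since $\Delta v=0$ on $U$, we have $\cE=\ip w{\Delta v}=\ip v{\Delta w}$, and so
\[
\cE+\ip wR=\ip vA+\ip{v\one_U}\zeta.
\]
Lemma \ref{trap} and the gradient estimate give $\|\nabla v\|_1\le C\sqrt{T\cE}+C\sum_Uv/\delta$. Also $(T/n)v(U)\le\Lambda\sum_Uv/\delta$, because $\delta\le C\sqrt\beta$. By \eqref{zeta}, \eqref{additions} and \eqref{tr2},
\[
\cE+\ip wR\le\frac{3T}nw(W)+\Lambda\sqrt{T\cE}+\Lambda J\tr(w).
\]
As $T/n$ is small, the first bound of Lemma \ref{trap} turns this into
\[
\cE+w(W)\le\Lambda\sqrt{T\cE}+\Lambda J\tr(w).
\]
Apply \eqref{tr1} with $H$ a large multiple of the coefficient $\Lambda J$. This is allowed by our assumption on $\rho/J$, and the resulting term in $w(W)$ is absorbed on the left. We obtain
\[
\cE+w(W)\le\Lambda\sqrt\cE\,\big(T+J^3\rho^{d-1}\big)^{1/2},
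\]
and hence $w(W)\le\Lambda(T+J^{4-d}L^{d-1})\le\Lambda TJ^{(4-d)_+}$. Lemma \ref{clear} now gives \eqref{fine}.
\end{proof}

\begin{cor}\label{limit}
Let $d\ge2$ and $\mu>0$. Let $f_\mu$ minimize $\int(\frac12|\nabla f|^2-f)$ over $f\in H_0^1((0,1)^d)$ with $f\le\mu$. For $\beta=\mu(L+1)^2$, we have $L^{-2}g^*\to\int f_\mu$ as $L\to\infty$, uniformly in the initial configuration.
\end{cor}

\begin{proof}
If $\beta<\beta_c$, Theorem \ref{lattice} gives $0\le g^*-\gamma\le\Lambda L$ for large $L$. Otherwise $q=\phi$, and never intervening has gain $\gamma$. The conditions $u\ge0$, $\lambda\ge0$ and $u\lambda=0$ say that $q$ minimizes $\frac12\|\nabla f\|_2^2-f(V)$ subject to $f\le\beta$. Rescale space by $L+1$ and values by $(L+1)^2$, and interpolate linearly on the standard triangulation of each lattice cell into $d!$ simplices. Then $q$ becomes the minimizer of the continuum functional among the admissible piecewise linear functions. These approximate every smooth compactly supported $f\le\mu$, and hence $f_\mu$, in $H_0^1$. By strong convexity the minimizers converge to $f_\mu$ in $H_0^1$, so $L^{-2}\gamma\to\int f_\mu$.
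\end{proof}

\subsection{A path with parallel edges attached}

Vertices of large degree can store sand and release it in bursts that the controller cannot intercept. The following example shows that this destroys the conclusion of Theorem \ref{main}.

\begin{prop}\label{example}
There are multigraphs with $n$ arbitrarily large and values $\beta\ge n^2/50$ for which $\gamma\le\beta$ and $g^*\ge\gamma+\beta/50$.
\end{prop}

\begin{proof}
Take the path $\{1,\dots,21\ell-1\}$ with both ends joined to the sink. Join each vertex of a further set $Z$, of size $\ell$, to the vertex $a=\ell$ by $N\ge4$ parallel edges. Then $n=22\ell-1$. Put $\beta=10\ell^2$. Since $V_2=V$, we have $\gamma\le\beta$.

The Green's function of the path gives $\phi(a)\ge10\ell^2$ and $q^{\{4\ell\}}(a)=9\ell^2/4+\beta/4$. On $Z$ the latter function is larger by $1/N$. Thus $u\ge\beta/2$ on $Z\cup\{a\}$. In particular $\lambda=0$ on $Z$, so $\psi=G\lambda=\phi-q$ is constant on $Z\cup\{a\}$, with value at least $\beta/2$. Also $0\le\psi\le n^2$ everywhere.

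Consider any policy. Call an addition at a vertex of $Z$ of height $N-1$ a burst. Topplings of $a$ do not change the heights in $Z$ modulo $N$, so bursts occur at rate $(\ell/n-\mathsf r(Z))/N$. If $a$ topples, its final height is $N\ell$ or $N\ell+1$. The deficit $k=(N\ell-\eta(a))_+$ therefore increases only through removals at $a$. A burst decreases it by $k'=\min\{k,N\}$, so the values $k'$ accumulate at rate at most $\mathsf r(a)$.

In the avalanche of a burst, $Z$ loses $N$ grains, $a$ gains at most $k'+1$, and each other vertex gains at most one. Its topplings satisfy $\ip\lambda w=\ip\psi{\Delta w}\ge\frac\beta2(N-k')-n^3$. Hence
\[
\ip\lambda{\mathsf t}\ge\frac\beta2\Big(\frac\ell n-\mathsf r(Z)-\mathsf r(a)\Big)-\frac{n^3}N,\qquad \ip u{\mathsf r}\ge\frac\beta2\big(\mathsf r(Z)+\mathsf r(a)\big).
\]
By \eqref{identity}, $g^\pi\ge\gamma+\beta/44-n^3/N$. It remains to take $N$ large.
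\end{proof}

\section{Discussion}\label{sec:disc}

On graphs of bounded degree, the linear program \eqref{obstacle} in $n$ variables determines the optimal gain up to a factor $1+\varepsilon$ and an additive term of order $\log^2n$, and a local intervention policy achieves this accuracy. On boxes in $\ZZ^d$, the contact set $W_\beta$ gives an approximate answer to the question of \cite{JJBL} about higher-dimensional lattices. Several questions remain.

First, the term $\log^2n$ in Theorem \ref{main} comes from union bounds over the whole graph. We do not know whether it can be replaced by a constant.

Second, in dimensions two and three, the bound of Theorem \ref{lattice} deteriorates as $\beta$ approaches $\beta_c$, where $W_\beta$ is small and can hold little sand. We do not know whether this loss is real.

Finally, our results do not identify an exactly optimal policy when no suitable topple-free set exists. By \eqref{identity}, such a policy must balance topplings inside $W_\beta$ against removals outside it, and it remains open whether a fixed intervention set achieves the best balance on the square lattice.

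\end{document}
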